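# The Classical Fragment of Intuitionistic Common Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenger showed that Kuroda's double-negation translation embeds classical common knowledge logic into intuitionistic common knowledge logic over S5 frames. We ask which classical logic it embeds over the other standard frame classes. Over reflexive frames, and over S4 frames with at least two agents, the answer is the logic of *generic common knowledge* of McCarthy and Artemov, which has no induction principle. Over arbitrary frames it is the corresponding logic with one further axiom about worlds without successors. In all three cases we prove that classical common knowledge logic has no modular negative translation, even into intuitionistic dynamic logic with tests. In the reflexive and S4 cases we also show that Kuroda's translation is optimal among negative translations that treat the propositional part as it does. These results persist over every non-classical intermediate logic.

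## 1 Introduction

Negative translations exhibit a classical theory as a fragment of its intuitionistic counterpart. The translations of Kolmogorov, Gödel–Gentzen, Kuroda and Krivine are all *modular* in the sense of Ferreira and Oliva [7]: each connective is replaced by a fixed scheme, and one more scheme is applied to the result. Such translations extend to many modal logics, including intuitionistic grammar logics [10]. Litak, Polzer and Rabenstein [9] give sufficient conditions on modal axioms for the usual translations to work. They also show that even Kolmogorov's translation fails for some axioms.

Intuitionistic common knowledge logic is due to Jäger and Marti [8]. Zenger [12] studies it over arbitrary, reflexive, S4 and S5 frames, and proves that Kuroda's translation embeds classical common knowledge logic in the S5 case (see also [13]). He leaves open whether embeddings exist in the other three cases. If arbitrary maps are allowed, it suffices to assume that excluded middle for all subformulae is common knowledge (Remark 4.7). Such a map, however, does not interpret the classical operators by intuitionistic ones.

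We therefore ask a different question. Over any class of frames, the formulae with a valid Kuroda translation form a classical modal logic. *Which notion of common knowledge does this logic describe, and can a different translation do better?*

The answer is a notion that was introduced for unrelated reasons. McCarthy, Sato, Hayashi and Igarashi [11] modelled common knowledge as what "any fool" knows. Artemov [2] arrived at the same principles from justification logic: common knowledge is an S4 modality that implies the knowledge of each agent. This is now called *generic common knowledge* [1]. It implies every level of mutual knowledge, but need not follow from them.

We prove three results. In each of them, the S4 case assumes at least two agents.

First, Kuroda's translation embeds exactly the logic of generic common knowledge over reflexive and S4 frames. Over arbitrary frames one axiom has to be added. This holds for consequence from arbitrary sets of assumptions (Theorem 3.6).

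Second, over these three classes classical common knowledge logic has no modular negative translation at all (Theorem 4.6). Unlike the counterexamples of [9], which concern particular translations, this excludes every choice of schemes. The schemes may even use regular programs with tests.

Third, over reflexive and S4 frames, no proper extension of the generic logic has a negative translation obtained by replacing the modalities in Kuroda's clauses by other formulae (Theorem 5.5).

All our countermodels validate every non-classical intermediate logic. So no strengthening of the propositional base short of excluded middle affects these results.

**Layout.** Section 2 fixes the logics and the notions of translation. Section 3 identifies the logic embedded by Kuroda's translation. Section 4 proves the impossibility theorem and Section 5 the optimality theorem. Section 6 lists open questions.

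## 2 Logics and Translations

This section recalls the setting of [12], adds a larger target language, and defines modular negative translations.

### 2.1 Syntax

Let $\mathsf A$ be a finite non-empty set of agents. The language $\mathcal L$ is given by
$$\varphi ::= \bot \mid p \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \varphi\to\varphi \mid K_a\varphi \mid C\varphi \qquad (a\in\mathsf A).$$
We put $\neg\varphi:=\varphi\to\bot$ and $E\varphi:=\bigwedge_a K_a\varphi$. The language $\mathcal L^+$ has a box $[\pi]\varphi$ for every program
$$\pi ::= a\mid \varphi?\mid \pi;\pi\mid \pi\cup\pi\mid \pi^*.$$
It contains $\mathcal L$, with $K_a=[a]$ and $C=[(\bigcup_{a} a)^*]$.

The *depth* $d(\varphi)$ is $0$ for atoms and $\bot$, and binary connectives take the maximum. The depth of $[\pi]\psi$ is one more than the greatest depth of $\psi$ and of the tests in $\pi$.

### 2.2 Semantics

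**Definition 2.1.** A *frame* is a tuple $(W,\le,(R_a)_{a\in\mathsf A})$, where $(W,\le)$ is a non-empty poset and each $R_a$ is *triangle confluent*: $w\le v\,R_a\,u$ implies $w\,R_a\,u$. Every frame is a *K-frame*. It is a *T-frame* if all $R_a$ are reflexive, and an *S4-frame* if all $R_a$ are preorders. A *model* assigns to each atom a $\le$-upward closed set.

Implication is evaluated intuitionistically along $\le$. The operator $K_a$ is the box of $R_a$, and $C$ is the box of $R^*$, where $R=\bigcup_aR_a$. The test $\varphi?$ denotes $\{(w,v)\mid w\le v,\ v\models\varphi\}$, and the other program operations have their usual meaning. Truth of all formulae is monotone in $\le$. Note that in a T-frame $\le$ is contained in each $R_a$.

**Convention.** Throughout, $L\in\{\mathrm K,\mathrm T,\mathrm{S4}\}$, and $|\mathsf A|\ge2$ if $L=\mathrm{S4}$.

**Definition 2.2.** A frame is *classical* if $\le$ is equality. It is *shallow* if each world has at most one proper $\le$-successor. We write $\mathbf{CK}_L$ for the set of $\mathcal L$-formulae valid on classical $L$-frames.

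In a shallow frame each world $x$ lies below a unique maximal world $\bar x$, and
$$x\models\neg\neg\varphi\quad\text{iff}\quad\bar x\models\varphi. \tag{1}$$
Every intermediate logic other than classical logic is valid on the two-element chain [5], and hence on all shallow frames.

*Bounded morphisms* and *generated subframes* are taken with respect to $\le$ and all $R_a$. A formula of $\mathcal L^+$ can be read as a formula of classical dynamic logic over these relations. So truth is invariant under generated submodels and bounded morphisms [4], and we use this freely. In particular, a formula without atoms has the same truth value at all worlds of all T-frames, because these frames map onto a reflexive point.

### 2.3 Negative Translations

The next definition is the modal version of [7, Definition 1].

**Definition 2.3.** A map $t:\mathcal L\to\mathcal L^+$ is *modular* if there are formulae $\alpha(p)$, $\omega(p)$ and, for each $n$-ary $\circ\in\{\bot,\wedge,\vee,\to,K_a,C\}$, a formula $\theta_\circ(p_1,\dots,p_n)$, containing no other atoms, such that $t(\varphi)=\omega(\tau(\varphi))$, where
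$$\tau(p)=\alpha(p),\qquad \tau(\circ(\varphi_1,\dots,\varphi_n))=\theta_\circ(\tau(\varphi_1),\dots,\tau(\varphi_n)).$$
A map $t$ is *classically correct* for $L$ if $t(\varphi)\leftrightarrow\varphi$ is valid on classical $L$-frames for all $\varphi$. It is a *negative translation* of $\Lambda\subseteq\mathcal L$ over $L$-frames if, in addition, $t(\varphi)$ is valid on all $L$-frames for every $\varphi\in\Lambda$.

**Definition 2.4** ([12])**.** *Kuroda's translation* is $tr(\varphi):=\neg\neg\,\mathrm{ku}(\varphi)$. Here $\mathrm{ku}$ fixes atoms and $\bot$, commutes with $\wedge,\vee,\to$, and satisfies
$$\mathrm{ku}(K_a\varphi)=K_a\neg\neg\,\mathrm{ku}(\varphi),\qquad \mathrm{ku}(C\varphi)=C\neg\neg\,\mathrm{ku}(\varphi).$$

## 3 Kuroda's Translation and Generic Common Knowledge

We begin with an example showing what the translation loses.

**Example 3.1.** Take worlds $u,w,v$, with $u<w$ as the only strict inequality. For all $a$ let
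$$R_a(w)=\{w,u\},\qquad R_a(u)=\{w,u,v\},\qquad R_a(v)=\{v\}.$$
Let $p$ hold only at $w$. Then $\neg\neg(p\to E\neg\neg p)$ holds everywhere, but $C\neg\neg p$ fails at $w$. So $w$ refutes the translation of the induction axiom $p\wedge C(p\to Ep)\to Cp$.

By (1), a translated knowledge operator moves to a maximal world after each step. Common knowledge also follows the paths that continue from non-maximal worlds. We show that these additional paths are essentially unconstrained.

### 3.1 Generic Common Knowledge

**Definition 3.2.** $\mathbf{GCK}_L$ is the least classical normal modal logic in the boxes $K_a$ and $C$ that contains the following axioms.

1. $C\varphi\to\varphi$, $\ C\varphi\to CC\varphi$ and $C\varphi\to K_a\varphi$.
2. $K_a\varphi\to\varphi$ if $L\neq\mathrm K$, and $K_a\varphi\to K_aK_a\varphi$ if $L=\mathrm{S4}$.
3. $E\bot\wedge\varphi\to C\varphi$.

We write $\Gamma\vdash_L\varphi$ if $\bigwedge\Gamma_0\to\varphi\in\mathbf{GCK}_L$ for some finite $\Gamma_0\subseteq\Gamma$.

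For $L\ne\mathrm K$ axiom 3 is redundant, and we obtain the logics $\mathsf T_n^J$ and $\mathsf{S4}_n^J$ of [2].

A *generic $L$-frame* is a classical $L$-frame together with a preorder $S\supseteq R$, such that $S(w)=\{w\}$ whenever $R(w)=\emptyset$. On such a frame, $C$ is the box of $S$.

**Lemma 3.3.** If $\Gamma\nvdash_L\varphi$, then some world of a model on a generic $L$-frame satisfies $\Gamma$ and refutes $\varphi$.

*Proof.* Take the canonical model [4]. The axioms in 1 and 2 give the required reflexivity, transitivity and inclusions as usual. If a maximal consistent set $\Delta$ has no $R$-successor, then $E\bot\in\Delta$. By axiom 3, every $S$-successor of $\Delta$ contains $\Delta$, and hence equals it. ∎

### 3.2 Soundness

The following computation is of the kind carried out for a single box in [9].

**Lemma 3.4.** If $\varphi\in\mathbf{GCK}_L$, then $tr(\varphi)$ is valid on all $L$-frames.

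*Proof.* We use induction on derivations. Instances of tautologies are covered by Glivenko's theorem. Modus ponens is covered by the intuitionistic law
$$\neg\neg(\psi\to\xi)\to(\neg\neg\psi\to\neg\neg\xi).$$
Let $\Box$ be $K_a$ or $C$. Since $\Box$ is normal, the same law yields the translation of its distribution axiom. For necessitation, note that $\mathrm{ku}(\Box\varphi)=\Box\, tr(\varphi)$.

Now put $\psi=\mathrm{ku}(\varphi)$. The translation of $\Box\varphi\to\varphi$ is equivalent to $\Box\neg\neg\psi\to\neg\neg\psi$, which is valid if the relation of $\Box$ is reflexive. The translation of $\Box\varphi\to\Box\Box\varphi$ follows from $\Box\neg\neg\psi\to\Box\Box\neg\neg\psi$, which is valid if that relation is transitive. The formula $C\neg\neg\psi\to K_a\neg\neg\psi$ is valid because $R_a\subseteq R^*$. Finally, $E\neg\neg\bot\wedge\psi\to C\neg\neg\psi$ is valid because $R(w)=\emptyset$ implies $R^*(w)=\{w\}$. ∎

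### 3.3 Completeness

As in [12], we compare a frame with the set of its maximal worlds. Every generic frame turns out to arise in this way. Item 3 below is needed only in Section 5.

**Lemma 3.5 (Representation).** For each generic $L$-frame $\mathcal G=(W,(R_a),S)$ there is a shallow $L$-frame $\mathcal G^\sharp$ whose set of maximal worlds is $W$, such that the following hold for all $w\in W$.

1. $R_a(w)\subseteq R_a^\sharp(w)$, and $\bar x\in R_a(w)$ for all $x\in R_a^\sharp(w)$.
2. $S(w)=\{\bar x\mid w\,(R^\sharp)^*\,x\}$.
3. If $L\ne\mathrm K$, then for each agent $a$ there is a world $w_a<w$ such that $S(w)\subseteq R^\sharp_a(w_a)$, and $w\,R_b^\sharp\,w_a$ whenever $b\neq a$ or $L=\mathrm T$.

*Proof.* *Case for K and T.* For each pair with $w\,R\,v$, add a world $\langle w,v\rangle<v$. Put $s(w)=w$ and $s(\langle w,v\rangle)=w$, and define
$$R_a^\sharp(w)=R_a(w)\cup\{\langle w,v\rangle\mid v\in R_a(w)\},\qquad R_a^\sharp(\langle w,v\rangle)=\{y\mid w\,S\,s(y)\}.$$
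Then $x\,R^\sharp\,y$ implies $s(x)\,S\,s(y)$. So $\langle w,v\rangle<v\,R^\sharp_a\,y$ implies $w\,S\,v\,S\,s(y)$, which gives triangle confluence. If $R_a$ is reflexive, so is $R_a^\sharp$. Item 1 is immediate.

Since $s(x)\,S\,\bar x$ for all $x$, the right side of item 2 is contained in $S(w)$. Conversely, let $z\in S(w)$ with $z\ne w$. Then $w$ has an $R$-successor $v$, and $w\,R^\sharp\,\langle w,v\rangle\,R^\sharp\,z$. For item 3 take $w_a=\langle w,w\rangle$.

*Case for S4.* Add a world $w_a<w$ for each $w\in W$ and $a\in\mathsf A$. Let $J_a=\{w_a\mid w\in W\}$, and put
$$x\,R_a^\sharp\,y\quad\text{iff}\quad(x\in J_a\text{ and }\bar x\,S\,\bar y)\ \text{ or }\ (x,y\notin J_a\text{ and }\bar x\,R_a\,\bar y).$$
This relation is reflexive, and $x\,R_a^\sharp\,y$ always implies $\bar x\,S\,\bar y$. This gives transitivity for paths starting in $J_a$. An $R_a^\sharp$-path starting outside $J_a$ stays outside, and there transitivity is inherited from $R_a$. Since $R_a^\sharp(w)\subseteq R_a^\sharp(w_b)$ for all $b$, triangle confluence holds.

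Items 1 and 3 are immediate, as is the inclusion from right to left in item 2. For the converse choose agents $a\neq b$. Then $w\,R_b^\sharp\,w_a\,R_a^\sharp\,z$ for every $z\in S(w)$. ∎

**Theorem 3.6.** Let $L\in\{\mathrm K,\mathrm T,\mathrm{S4}\}$, with at least two agents if $L=\mathrm{S4}$. For $\Gamma\cup\{\varphi\}\subseteq\mathcal L$ the following are equivalent.

1. $\Gamma\vdash_L\varphi$.
2. In models on $L$-frames, every world satisfying $tr(\Gamma)$ satisfies $tr(\varphi)$.
3. The same holds in models on shallow $L$-frames.

*Proof.* Lemma 3.4 shows that 1 implies 2, since $\neg\neg$ distributes over $\wedge$ and $\to$. Clearly 2 implies 3.

Suppose that 1 fails, and take a countermodel on a generic frame $\mathcal G$ from Lemma 3.3. Extend its valuation to $\mathcal G^\sharp$ by making all atoms false at the new worlds. We claim that for $w\in W$,
$$\mathcal G,w\models\psi\quad\text{iff}\quad\mathcal G^\sharp,w\models\mathrm{ku}(\psi).$$
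The proof is by induction on $\psi$. The propositional cases hold because $w$ is maximal. By (1), the formula $K_a\neg\neg\,\mathrm{ku}(\xi)$ holds at $w$ iff $\mathrm{ku}(\xi)$ holds at $\bar x$ for all $x\in R_a^\sharp(w)$. By Lemma 3.5(1), these worlds $\bar x$ are exactly the members of $R_a(w)$. The case for $C$ is the same, using Lemma 3.5(2).

Since $tr(\psi)$ and $\mathrm{ku}(\psi)$ agree at maximal worlds, 3 fails. ∎

In particular, consequence between translated formulae is compact, although neither classical nor intuitionistic common knowledge logic is. For example, $\{tr(E^np)\mid n\ge0\}$ does not entail $tr(Cp)$.

**Remark 3.7.** The two excluded cases do behave differently. For S4 with one agent we have $R^*=R_a$. The classical logic is then obtained by adding $K_a\varphi\to C\varphi$ to Definition 3.2, and the proof of Lemma 3.4 extends to this axiom.

Over S5 frames, $K_a\psi\vee\neg K_a\psi$ is valid [12], and hence so is $\neg\neg K_a\psi\to K_a\neg\neg\psi$. On any frame validating the latter scheme, $\neg\neg(\psi\to E\neg\neg\psi)$ implies $\neg\neg\psi\to E\neg\neg\psi$. The translated induction axiom then follows by induction along paths.

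## 4 The Impossibility of a Modular Translation

We now show that no modular translation recovers induction. The difficulty is that the inner map $\tau$ need not respect conjunction, monotonicity or even logical equivalence. We first construct frames with two sides that formulae of bounded depth cannot tell apart. We then show that a modular negative translation would have to tell them apart.

### 4.1 Ladders

Two long chains are the usual means of showing that $C$ is not expressible by individual knowledge (see [6]). We link two such chains through non-maximal worlds. Fix agents $a_0,a_1,\dots$ such that $a_i\ne a_{i+1}$ if $|\mathsf A|\ge2$.

**Definition 4.1.** For $N\ge1$, the *ladder* $\mathcal F_N$ has worlds $u_i^j<m_i^j$ for $0\le i\le N$ and $j\in\{0,1\}$, and no other strict inequalities. We call $i$ the *level* and $j$ the *side*. The relation $R_a$ consists of $\le$ and, for each $i<N$ with $a_i=a$, the edges

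- from $m_i^j$ to $m_{i+1}^j$ and $u_{i+1}^j$;
- from $u_i^j$ to all four worlds of level $i+1$.

The ladder is a shallow T-frame. If $|\mathsf A|\geq2$, it is an S4-frame, since no agent can raise the level twice in a row.

For a T-frame $\mathcal H$, let $\mathcal H^\infty$ be obtained by adding a $\le$-isolated world $\infty$ that is an $R_a$-successor of all worlds, itself included, for every $a$. This preserves being a shallow $L$-frame. In $\mathcal F_N^\infty$ the new world has level $\infty$.

**Lemma 4.2 (Locality).** Consider a model on $\mathcal F_N$ or $\mathcal F_N^\infty$ in which every atom is constant on each level below $N$. Then every $\varphi\in\mathcal L^+$ is constant on each level $i<N-d(\varphi)$.

*Proof.* We use induction on $\varphi$. The propositional cases hold because $\le$ preserves levels.

Let $\varphi=[\pi]\psi$. By induction, $\psi$ and the tests of $\pi$ are constant on levels $i$ and $i+1$. Let $x,y$ have level $i$, and let $j$ be the side of $y$. Suppose that $x\not\models[\pi]\psi$. Then there is a path $x=x_0,\dots,x_n$, spelling a word of $\pi$ in agents and tests, with $x_n\not\models\psi$. Define
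$$y_k=\begin{cases}y&\text{if $x_k$ has level $i$,}\\ u_{i+1}^j&\text{if $x_k$ has level $i+1$,}\\ x_k&\text{otherwise.}\end{cases}$$

This path spells the same word. A step within level $i$ or within level $i+1$ is matched by reflexivity and the constancy of the tests. A step from level $i$ to level $i+1$ is an $a_i$-step, and $y\,R_{a_i}\,u_{i+1}^j$. A step from level $i+1$ to level $i+2$ is an $a_{i+1}$-step, and $u_{i+1}^j$ has such a step to every world of that level. Steps to $\infty$ are always available. Finally $y_n\not\models\psi$, so $y\not\models[\pi]\psi$. ∎

### 4.2 Decoding a Translation

Until the end of the proof of Theorem 4.6, suppose that $t$ is modular and classically correct for $L$. Suppose also that $t(\varphi)$ is valid on shallow $L$-frames for all $\varphi\in\mathbf{CK}_{\mathrm K}$. Let $\alpha,\omega,\tau$ be as in Definition 2.3, and fix a model on $\mathcal F_N$.

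Let $m$ be a maximal world of level $i$, and let $\mathcal F(m)$ be the subframe it generates. Note that $m$ is the only world of level $i$ in $\mathcal F(m)$. Let $D_i$ be the classical $L$-frame on $\{i,\dots,N\}$ in which $R_a$ consists of the loops and the pairs $(k,k+1)$ with $a_k=a$. The level map $\ell:\mathcal F(m)\to D_i$ is a surjective bounded morphism.

The formulae $\alpha$ and $\omega$ define operations on the subsets of $D_i$. Classical correctness for atoms says that $\omega\circ\alpha$ is the identity. Since $D_i$ is finite, the two operations are mutually inverse bijections.

**Definition 4.3.** A set $Y\subseteq D_i$ is a *value* of $\varphi\in\mathcal L$ at $m$ if, within $\mathcal F(m)$,

- the truth set of $\tau(\varphi)$ is $\ell^{-1}(\alpha(Y))$, or
- the truth set of $\tau(\neg\varphi)$ is $\ell^{-1}(\alpha(D_i\setminus Y))$.

A formula need not have a value. An atom with truth set $\ell^{-1}(Y)$ has the value $Y$.

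**Lemma 4.4.** Let $\beta\in\mathcal L$ have its atoms among $s_1,\dots,s_n$, and let $Y_k$ be a value of $\varphi_k$ at $m$ for each $k$. If $\beta(\varphi_1,\dots,\varphi_n)\in\mathbf{CK}_{\mathrm K}$, then $\beta$ is true at $i$ in $D_i$ under the valuation $s_k\mapsto Y_k$.

*Proof.* If $Y_k$ is a value by the second clause, replace $\varphi_k$ by $\neg\varphi_k$, $Y_k$ by its complement, and $s_k$ by $\neg s_k$ in $\beta$. This affects neither the hypothesis nor the conclusion. So we may assume that the first clause always applies.

By modularity there is $\beta'(s_1,\dots,s_n)\in\mathcal L^+$ such that, for all $\psi_1,\dots,\psi_n$,
$$t(\beta(\psi_1,\dots,\psi_n))=\beta'(\tau(\psi_1),\dots,\tau(\psi_n)).$$
For $\psi_k=\varphi_k$ this formula is true at $m$. Applying $\ell$, we find that $\beta'$ is true at $i$ under $s_k\mapsto\alpha(Y_k)$. So $t(\beta)=\beta'(\alpha(s_1),\dots,\alpha(s_n))$ is true at $i$ under $s_k\mapsto Y_k$. By classical correctness, so is $\beta$. ∎

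Put $\varphi^\circ:=\tau(\varphi)$ if $\omega(\bot)$ is true on T-frames, and $\varphi^\circ:=\tau(\neg\varphi)$ otherwise. Call $\varphi$ *certified* at $m$ if $\varphi^\circ$ is false throughout $\mathcal F(m)$. We work with falsity because it passes from maximal worlds to the worlds below them.

**Lemma 4.5.** Let $m$ be a maximal world of level $i$.

1. If $\varphi$ is certified at $m$, then $D_i$ is a value of $\varphi$ at $m$.
2. Let $\varphi$ be certified at all maximal worlds of $\mathcal F(m)$ other than $m$. Then $\varphi$ is certified at $m$ in each of the following cases.
   - (a) $\varphi^\circ$ is false at $m$.
   - (b) $\delta\wedge C\psi\to\varphi\in\mathbf{CK}_{\mathrm K}$, where $\psi$ is certified at $m$, $\delta$ is true at $m$, and the atoms of $\delta$ are constant on each level of $\mathcal F(m)$. The conjunct $C\psi$ may be absent.

*Proof.* For 1, if $\omega(\emptyset)=D_i$, then $\tau(\varphi)$ has empty truth set and $\alpha(D_i)=\emptyset$. Otherwise $\omega(\emptyset)=\emptyset$, so $\tau(\neg\varphi)$ has empty truth set and $\alpha(\emptyset)=\emptyset$.

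For 2, every world of $\mathcal F(m)$ other than $m$ lies below a maximal world other than $m$. By monotonicity, $\varphi^\circ$ is false at all these worlds. This proves case (a).

In case (b), suppose that $\varphi^\circ$ is true at $m$. Its truth set is then $\ell^{-1}(\{i\})$. The sets $\omega(\{i\})$ and $\omega(\emptyset)$ are distinct, since $\omega$ is injective. They agree on $D_i\setminus\{i\}$, since this set is closed under successors. So they differ exactly at $i$.

If $\omega(\emptyset)=D_i$, this gives $\alpha(D_i\setminus\{i\})=\{i\}$. If $\omega(\emptyset)=\emptyset$, it gives $\alpha(\{i\})=\{i\}$. In both cases $D_i\setminus\{i\}$ is a value of $\varphi$.

By 1, $D_i$ is a value of $\psi$. The atoms of $\delta$ have values under which $\delta$ is true at $i$. Take fresh atoms $s_1,s_2$ for $\psi,\varphi$. Under these values $\delta\wedge Cs_1\to s_2$ is false at $i$, contradicting Lemma 4.4. ∎

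### 4.3 The Impossibility Theorem

**Theorem 4.6.** Let $L\in\{\mathrm K,\mathrm T,\mathrm{S4}\}$, with at least two agents if $L=\mathrm{S4}$. If $t:\mathcal L\to\mathcal L^+$ is modular and classically correct for $L$, then there is $\varphi\in\mathbf{CK}_{\mathrm K}$ such that $t(\varphi)$ fails on a shallow $L$-frame. In particular, $\mathbf{CK}_L$ has no modular negative translation over $L$-frames.

*Proof.* Suppose not, so that Subsection 4.2 applies. On $\mathcal F_N$, let $q_i$ be true exactly on level $i$, and let $p$ be false exactly at $u_N^1$ and $m_N^1$. Other atoms are false everywhere. Put
$$\gamma^0:=C(q_N\to p),\qquad\gamma^1:=\neg\gamma^0,\qquad\varphi_i^j:=q_i\to\gamma^j.$$
The depth of $(\varphi_0^1)^\circ$ does not depend on $N$. Choose $N$ greater than this depth.

*Step 1: $\varphi_i^j$ is certified at every maximal world of level greater than $i$.* Use downward induction on the level of the world, and Lemma 4.5(2b) with $\delta=\neg q_i$.

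*Step 2: if $i>0$ and $\varphi_i^j$ is certified at $m_i^j$, then it is certified at $m_{i-1}^j$.* The other maximal worlds of $\mathcal F(m_{i-1}^j)$ are $m_i^j$ and worlds of level greater than $i$. So Step 1 and Lemma 4.5(2b) apply, again with $\delta=\neg q_i$.

*Step 3: $\varphi_i^j$ is certified at $m_i^j$.* We use downward induction on $i$. By Step 1, it suffices to check condition (b) of Lemma 4.5(2). For $i=N$, the frame $\mathcal F(m_N^j)$ is a single point satisfying $\gamma^j$, and we take $\delta=\gamma^j$.

For $i<N$, the formula $\psi=\varphi_{i+1}^j$ is certified at $m_i^j$ by the induction hypothesis and Step 2. The formula
$$\delta:=\neg K_{a_i}\neg q_{i+1}\ \wedge\ C\big(q_i\to(\neg q_N\wedge E(q_i\vee q_{i+1}))\big)$$
is true at $m_i^j$. It remains to check that $\delta\wedge C\psi\to\varphi_i^j\in\mathbf{CK}_{\mathrm K}$. Let a world $w$ of a classical model satisfy $\delta\wedge C\psi\wedge q_i$.

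*Case $j=1$.* Some successor of $w$ satisfies $q_{i+1}$, and hence $\neg\gamma^0$. So $w\models\neg\gamma^0$.

*Case $j=0$.* Consider a finite path from $w$. If all its worlds satisfy $q_i$, its endpoint satisfies $\neg q_N$. Otherwise the first world not satisfying $q_i$ satisfies $q_{i+1}$, and hence $\gamma^0$. In either case the endpoint satisfies $q_N\to p$. So $w\models\gamma^0$.

*Step 4: the contradiction.* By Step 3, $(\varphi_0^1)^\circ$ is false at $m_0^1$. By Lemma 4.2 and the choice of $N$, it is also false at $m_0^0$. Step 1 and Lemma 4.5(2a) show that $\varphi_0^1$ is certified at $m_0^0$. By Step 3, so is $\varphi_0^0$.

Thus both formulae have the value $D_0$ at $m_0^0$, while $q_0$ has the value $\{0\}$. But $\varphi_0^0\wedge\varphi_0^1\to\neg q_0$ is a tautology. This contradicts Lemma 4.4. ∎

Together with Remark 3.7 and the S5 theorem of [12], this settles all four frame classes of that paper. A modular negative translation exists precisely for S5 and for single-agent S4.

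**Remark 4.7.** Modularity is essential, as the familiar device of assuming excluded middle for subformulae shows. Let
$$t_0(\varphi):=C\bigwedge_{\psi}(\psi\vee\neg\psi)\to\varphi,$$
where $\psi$ ranges over the subformulae of $\varphi$. If the antecedent holds at $w$, then the implications in $\varphi$ are evaluated classically throughout $R^*(w)$. So $\varphi$ has the same truth value at $w$ as in the model with $\le$ replaced by equality. Hence $t_0$ is a negative translation of $\mathbf{CK}_L$.

## 5 Optimality of Kuroda's Translation

Theorem 4.6 leaves open whether different modal clauses could recover a part of induction. We now exclude this over reflexive and S4 frames. In this section $L\in\{\mathrm T,\mathrm{S4}\}$.

**Definition 5.1.** A translation is *standard* if it is defined like $tr$, except that its modal clauses are
$$\tau(K_a\varphi)=\kappa_a(\neg\neg\tau(\varphi)),\qquad\tau(C\varphi)=\chi(\neg\neg\tau(\varphi))$$
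for arbitrary formulae $\kappa_a(p),\chi(p)\in\mathcal L^+$.

Fix a standard translation $t$ that is classically correct for $L$, and such that $t(\varphi)$ is valid on shallow $L$-frames for all $\varphi\in\mathbf{GCK}_L$.

Consider a shallow $L$-frame with set of maximal worlds $M$. Let $o$ be $\chi$ or some $\kappa_a$. For $X\subseteq M$, let $o(X)$ be the set of maximal worlds satisfying $o(p)$ when $p$ has truth set $\{x\mid\bar x\in X\}$. By (1), at maximal worlds $t$ evaluates the connectives classically and evaluates $K_a$ and $C$ by these operations. Since $t$ validates $\mathbf{GCK}_L$, the operations are monotone and satisfy
$$\chi(M)=M,\qquad\chi(X)\subseteq X\cap\kappa_a(\chi(X)).\tag{2}$$
They also commute with preimages under bounded morphisms, where preimages are taken among maximal worlds.

For $x,y\in M$, write $x\rightsquigarrow_o y$ if $x\notin o(M\setminus\{y\})$. By monotonicity, $x\rightsquigarrow_oy$ and $x\in o(X)$ imply $y\in X$. The following use of monotonicity with bisimulation invariance is in the spirit of van Benthem's safety theorem [3].

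**Lemma 5.2.** Let $f:\mathcal H\to\mathcal F$ be a map between shallow $L$-frames that preserves $\le$, each $R_a$, and maximality. Let $x,y$ be maximal worlds of $\mathcal H$. If $x\rightsquigarrow_oy$ in $\mathcal H^\infty$, then $f(x)\rightsquigarrow_of(y)$ in $\mathcal F$.

*Proof.* Take the disjoint union of $\mathcal H$ and $\mathcal F$, and add $R_a$-edges from each $z\in\mathcal H$ to all worlds of $R_a(f(z))$. Since $f$ preserves the relations, the result $\mathcal F'$ is a shallow $L$-frame.

Collapsing $\mathcal F$ to $\infty$ is a bounded morphism from $\mathcal F'$ to $\mathcal H^\infty$. So $x\rightsquigarrow_oy$ in $\mathcal F'$. The map $g=f\cup\mathrm{id}$ is a bounded morphism from $\mathcal F'$ to $\mathcal F$; for $\le$ this holds because $f(\bar z)=\overline{f(z)}$.

Let $X$ consist of the maximal worlds of $\mathcal F$ other than $f(y)$. Then $y\notin g^{-1}(X)$, so $x\notin o(g^{-1}(X))$. Hence $f(x)\notin o(X)$. ∎

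For instance, let $\mathcal H$ be the classical frame on $\{x,y\}$ with all loops and the single further edge $x\,R_a\,y$. Classical correctness gives $x\rightsquigarrow_{\kappa_a}y$ in $\mathcal H^\infty$. So for maximal worlds $w,v$ of any shallow $L$-frame,
$$w\,R_a\,v\quad\text{implies}\quad w\rightsquigarrow_{\kappa_a}v.\tag{3}$$

Now let $\mathcal G=(W,(R_a),S)$ be a generic $L$-frame, and let $\mathcal G^\sharp$ be as in Lemma 3.5. We compute both operations on $\mathcal G^\sharp$.

**Lemma 5.3.** In $\mathcal G^\sharp$ we have $\kappa_a(X)=\{w\mid R_a(w)\subseteq X\}$.

*Proof.* The inclusion from left to right follows from (3) and Lemma 3.5(1).

Conversely, suppose that $R_a(w)\subseteq X$, and let $U=R_a^\sharp(w)$. By Lemma 3.5(1), $U$ is upward closed and its maximal worlds lie in $X$. Extend $\mathcal G^\sharp$ by an ordered copy $U'=\{x'\mid x\in U\}$ of $U$ and by a $\le$-isolated world $r$. For $b\neq a$, the new worlds have the successors
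$$R'_b(r)=\{r\}\cup R^\sharp_b(w),\qquad R'_b(x')=\{x',\bar x'\}\cup R^\sharp_b(x).$$
For the agent $a$ we put
$$R'_a(r)=\{r\}\cup U',\qquad R'_a(x')=\begin{cases}\{x',\bar x'\}\cup R^\sharp_a(x)&\text{if }L=\mathrm T,\\ \{y'\mid x\,R^\sharp_a\,y\}&\text{if }L=\mathrm{S4}.\end{cases}$$
The last clause makes sense because $R_a^\sharp(x)\subseteq U$ by transitivity. The result is a shallow $L$-frame. The map $g$ that sends $r$ to $w$, sends $x'$ to $x$ and fixes $\mathcal G^\sharp$ is a bounded morphism onto $\mathcal G^\sharp$.

Collapsing each of $\{r\}$, $U'$ and $\mathcal G^\sharp$ to a point is a bounded morphism onto a classical $L$-frame. In that frame, the $R_a$-successors of the first point are the first two points. By classical correctness, $r\in\kappa_a(Y)$, where $Y$ is the set of maximal worlds in $\{r\}\cup U'$.

Since $w\in R_a(w)\subseteq X$, we have $Y\subseteq g^{-1}(X)$. By monotonicity $r\in\kappa_a(g^{-1}(X))$, and so $w\in\kappa_a(X)$. ∎

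**Lemma 5.4.** In $\mathcal G^\sharp$ we have $\chi(X)=\{w\mid S(w)\subseteq X\}$.

*Proof.* If $S(w)\subseteq X$, then by Lemma 3.5(2) the set $X$ contains all maximal worlds of the subframe generated by $w$. So $w\in\chi(X)$ by (2).

Conversely, let $w\,S\,v$. We show that $w\rightsquigarrow_\chi v$. Take $N>d(\chi)$, and let $Z$ consist of the maximal worlds of $\mathcal F_N^\infty$ other than $m_N^1$. By (2), (3) and downward induction on $i$, no $m_i^1$ lies in $\chi(Z)$. By Lemma 4.2, neither does $m_0^0$. Thus $m_0^0\rightsquigarrow_\chi m_N^1$ in $\mathcal F_N^\infty$.

Let $\mathcal H$ extend $\mathcal F_N$ by a third side, with worlds $u_i^2<m_i^2$. As before, each $R_a$ contains $\le$. For $i<N$ add $R_{a_i}$-edges from $m_i^2$ to $m_{i+1}^2$ and $u_{i+1}^2$, and from $u_i^2$ to all six worlds of level $i+1$. No edge leads from the old sides to the new one.

Then $\mathcal H$ is a shallow $L$-frame. Folding side 2 onto side 0 is a bounded morphism from $\mathcal H^\infty$ to $\mathcal F_N^\infty$, under which $m_N^1$ is its own only preimage. Hence $m_0^2\rightsquigarrow_\chi m_N^1$ in $\mathcal H^\infty$.

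Define $f:\mathcal H\to\mathcal G^\sharp$ by sending sides 0 and 1 to $v$, each $m_i^2$ to $w$, and each $u_i^2$ to $w_{a_i}$. This map preserves $\le$ and maximality. Lemma 3.5(3) gives
$$w\,R^\sharp_{a_i}\,w_{a_{i+1}}\qquad\text{and}\qquad w_{a_i}\,R^\sharp_{a_i}\,v.$$
The remaining edges are preserved by reflexivity and triangle confluence. So Lemma 5.2 yields $w\rightsquigarrow_\chi v$. ∎

**Theorem 5.5.** Let $L=\mathrm T$, or let $L=\mathrm{S4}$ with at least two agents. Let $t$ be a standard translation that is classically correct for $L$ and maps $\mathbf{GCK}_L$ to formulae valid on shallow $L$-frames. Then $t(\varphi)$ is valid on shallow $L$-frames only if $\varphi\in\mathbf{GCK}_L$. In particular, no proper extension of $\mathbf{GCK}_L$ has a standard negative translation over $L$-frames.

*Proof.* If $\varphi\notin\mathbf{GCK}_L$, Lemma 3.3 gives a countermodel on a generic $L$-frame $\mathcal G$. Extend its valuation to $\mathcal G^\sharp$ as in Theorem 3.6. By Lemmas 5.3 and 5.4 and induction on $\psi$, a world of $\mathcal G$ satisfies $\psi$ iff it satisfies $t(\psi)$ in $\mathcal G^\sharp$. So $t(\varphi)$ fails on $\mathcal G^\sharp$. ∎

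## 6 Conclusion

Intuitionistic common knowledge is a greatest fixed point and satisfies induction. Yet over reflexive frames and multi-agent S4 frames, the classical logic seen through double negation is that of generic common knowledge. No standard translation embeds a larger logic, and no modular translation embeds the full classical one.

Two questions remain. The first is which logics strictly between $\mathbf{GCK}_L$ and $\mathbf{CK}_L$ have modular negative translations, since Theorem 5.5 covers only standard translations over reflexive and S4 frames. The second is whether Theorem 4.6 survives the addition of co-implication, an extension proposed in [12]. Our proof relies on formulae being unable to look downwards along $\le$, so it does not apply there.

## References

[1] E. Antonakos. Explicit generic common knowledge. In *Logical Foundations of Computer Science (LFCS 2013)*. Springer, 2013.

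[2] S. Artemov. Justified common knowledge. *Theoretical Computer Science* 357:4–22, 2006.

[3] J. van Benthem. Program constructions that are safe for bisimulation. *Studia Logica* 60:311–330, 1998.

[4] P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

[5] A. Chagrov and M. Zakharyaschev. *Modal Logic*. Oxford University Press, 1997.

[6] H. van Ditmarsch, J. Y. Halpern, W. van der Hoek and B. Kooi. An introduction to logics of knowledge and belief. arXiv:1503.00806, 2015.

[7] G. Ferreira and P. Oliva. On various negative translations. arXiv:1101.5442, 2011.

[8] G. Jäger and M. Marti. Intuitionistic common knowledge or belief. *Journal of Applied Logic* 18:150–163, 2016.

[9] T. Litak, M. Polzer and U. Rabenstein. Negative translations and normal modality. In *FSCD 2017*, LIPIcs 84, article 27, 2017.

[10] T. S. Lyon. Nested sequents for intuitionistic multi-modal logics: modularity, cut-elimination, and undecidability. arXiv:2511.22174, 2025.

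[11] J. McCarthy, M. Sato, T. Hayashi and S. Igarashi. On the model theory of knowledge. Technical report, Stanford University, 1978.

[12] L. Zenger. Intuitionistic common knowledge. arXiv:2605.00523, 2026.

[13] L. Zenger. Intuitionistic dynamic logic. arXiv:2607.13528, 2026.
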